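# A short proof that the shrinkage factors of partial least squares regression alternate

Claude

*Autonomous unpublished manuscript*

**Summary.** Butler and Denham showed that the shrinkage factors of $k$-factor partial least squares regression with a univariate response, taken in order of eigenvalue, form $k+1$ non-empty blocks lying alternately below and above 1. Factors equal to 1 are set aside. We give a self-contained proof in which a single test polynomial is used once. It assumes only that more than $k$ distinct eigenvalues of $X'X$ have non-zero canonical covariance. Factors below 1 must be allowed to be negative: an example shows that the theorem fails under the original definition, which excludes them.

*Keywords*: Orthogonal polynomials; Partial least squares; Shrinkage factors; Sign changes

## 1. Introduction

Partial least squares (PLS) regression is a standard way of fitting a linear model when the explanatory variables are numerous or nearly collinear. It can be compared with ordinary least squares (OLS) regression by asking how it rescales the OLS coefficient in each principal direction. Frank and Friedman (1993) observed numerically that some coefficients are enlarged. Butler and Denham (2000), theorem 1, identified the pattern: with $k$ factors, fewer than are needed to reproduce OLS, the ordered eigenvalues form $k+1$ non-empty blocks on which the scale factors are alternately below and above 1.

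Several proofs are available, all of which study the roots of a certain polynomial. Butler and Denham (2000) used one argument by contradiction, involving the orders of the roots, to locate $k$ distinct roots, and a second to show that eigenvalues separate them. Lingjærde and Christophersen (2000) independently obtained the pattern from the theory of Ritz values. Krämer (2005), theorem 21, gave a proof of this kind, based on tridiagonal matrices and an interlacing theorem. Blazère *et al.* (2014) quoted the separation property of the zeros of discrete orthogonal polynomials. The proof of that property in Baik *et al.* (2003), proposition 1.1, has four parts, which exclude non-real, repeated, exterior and unseparated zeros in turn. More recently, Foschi (2025) stated the theorem as a count of sign changes, studied the sign patterns by using determinantal formulae and total positivity, and added a converse.

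In this paper we count sign changes on the eigenvalues themselves, rather than on the interval that contains them. The roots that this produces are already real, distinct and separated by eigenvalues, and one application of the normal equations shows that there are no others. We work from the definition of PLS and quote no earlier result about it. We require only that more than $k$ distinct eigenvalues have non-zero canonical covariance, so ties and some zero covariances are permitted.

The device of multiplying by a polynomial with matching signs is classical (Szegő (1975), theorem 3.3.1; Koornwinder (2013), theorem 3.3), and Butler and Denham used it on the interval. Its discrete form, that a non-zero sequence orthogonal to all polynomials of degree less than $k$ changes sign at least $k$ times, belongs to the standard theory of Chebyshev systems (see Karlin and Studden (1966)). We claim neither as new. Our contribution is to show that one use of the discrete form gives the whole theorem.

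## 2. Shrinkage factors in regression

Let $Y$ be a centred response vector of length $n$ and let $X$ be a centred $n\times p$ design matrix of rank $m$. Write

$$A=X'X=\sum_{j=1}^m\lambda_ju_ju_j',\qquad s=X'Y=\sum_{j=1}^m z_ju_j,$$

where $\lambda_1\geqslant\dots\geqslant\lambda_m>0$ and the $u_j$ are orthonormal. The $z_j$ are the canonical covariances. The minimum length OLS estimator has coefficient $\hat\alpha_j=z_j/\lambda_j$ in the direction $u_j$, and an estimator of the form

$$\hat\beta=\sum_{j=1}^m f(\lambda_j)\hat\alpha_ju_j \tag{1}$$

is said to have shrinkage factors $f(\lambda_j)$.

We fix the number of factors $k\geqslant1$ and make one assumption throughout:

$$\text{the set }\{\lambda_j: z_j\neq0\}\text{ has more than }k\text{ distinct elements.} \tag{2}$$

This holds under the conditions of Butler and Denham, which are that $k<m$, the eigenvalues are distinct and every $z_j$ is non-zero. For any polynomial $q$ we have

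$$q(A)s=\sum_{j=1}^m q(\lambda_j)z_ju_j. \tag{3}$$

By assumption (2), this vector is non-zero whenever $q$ is a non-zero polynomial of degree at most $k$.

## 3. Partial least squares regression

The PLS factors $t_i=Xc_i$ $(i=1,\dots,k)$ are constructed in succession. The unit vector $c_i$ maximizes $t_i'Y$ among those for which $t_i$ is orthogonal to $t_1,\dots,t_{i-1}$. The estimator $\hat\beta_{\rm PLS}$ then minimizes $|Y-X\beta|^2$ over the span of $c_1,\dots,c_k$.

This span was identified by Helland (1988), and we include a derivation for completeness. Let $K_i=\{q(A)s:\deg q<i\}$, with $K_0=\{0\}$. Suppose that $i\leqslant k$ and that $c_1,\dots,c_{i-1}$ form a basis of $K_{i-1}$. Then $c_i$ maximizes $c's$ over unit vectors $c$ orthogonal to $AK_{i-1}$. The component $w$ of $s$ orthogonal to $AK_{i-1}$ has the form $q(A)s$ with $q(0)=1$ and $\deg q<i$, and so is non-zero. Hence $c_i=w/|w|\in K_i$ and $t_i'Y=|w|>0$. The factors $t_1,\dots,t_i$ are thus non-zero and orthogonal, so $c_1,\dots,c_i$ are linearly independent. As $\dim K_i\leqslant i$, they form a basis of $K_i$, which completes the induction.

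Consequently $\hat\beta_{\rm PLS}=\pi(A)s$ for a unique polynomial $\pi$ of degree less than $k$. By equation (3), representation (1) holds with $f(\lambda)=\lambda\,\pi(\lambda)$. We use this polynomial to define the shrinkage factors even where $z_j=0$. Put $g=1-f$, so that

$$\deg g\leqslant k,\qquad g(0)=1.$$

The normal equations say that $X'(Y-X\hat\beta_{\rm PLS})=g(A)s$ is orthogonal to $K_k$. By equation (3), this means that

$$\sum_{j=1}^m z_j^2\,q(\lambda_j)\,g(\lambda_j)=0\qquad\text{whenever }\deg q<k. \tag{4}$$

Define

$$S=\{\lambda_j:f(\lambda_j)<1\},\qquad E=\{\lambda_j:f(\lambda_j)>1\}.$$

Butler and Denham's printed definition of $S$ also requires $f(\lambda_j)\geqslant0$, but their proof establishes the theorem for $S$ as defined here. The two definitions agree when no factor is negative. Foschi (2025) pointed out that negative factors had been overlooked, and example 2 in Section 4 shows that the change is necessary. For sets of eigenvalues, $R<R'$ means that every element of $R$ is smaller than every element of $R'$.

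*Theorem 1.* Under assumption (2), there are non-empty disjoint sets of consecutive eigenvalues $R_1<R_2<\dots<R_{k+1}$ such that

$$S=\bigcup_{i\text{ odd}}R_i,\qquad E=\bigcup_{i\text{ even}}R_i.$$

More precisely, there are numbers $0=a_0<a_1<\dots<a_k<a_{k+1}=\infty$ such that

$$f(\lambda)=1-\prod_{i=1}^k\left(1-\frac{\lambda}{a_i}\right), \tag{5}$$

and $R_i$ consists of the eigenvalues in $(a_{i-1},a_i)$.

*Proof.* List in increasing order the eigenvalues $\lambda_j$ for which $z_j\,g(\lambda_j)\neq0$. The list is non-empty because $g(A)s\neq0$. Divide it into maximal runs on which $g$ has constant sign, and let there be $r+1$ runs. By continuity, $g$ has a root strictly between each run and the next. Choose one in each gap, call them $a_1<\dots<a_r$ and put

$$q(\lambda)=\prod_{i=1}^r\left(1-\frac{\lambda}{a_i}\right).$$

Like $g$, the polynomial $q$ has a constant non-zero sign on each run and reverses it from one run to the next. The terms $z_j^2\,q(\lambda_j)\,g(\lambda_j)$ coming from the list therefore all have the same sign, and the other terms vanish. Their sum is not 0, so equation (4) gives $r\geqslant k$. But $g$ has degree at most $k$, vanishes at $a_1,\dots,a_r$ and equals 1 at 0. Hence $r=k$ and $g=q$, which is equation (5).

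The interval $(a_{i-1},a_i)$ contains the $i$th run, so $R_i$ is non-empty. On this interval exactly $i-1$ factors of $q$ are negative, so $f<1$ if $i$ is odd and $f>1$ if $i$ is even. Any eigenvalue outside these intervals is one of the $a_i$, where $f=1$. □

The three corollaries of Butler and Denham can now be read from equation (5), again under assumption (2). Since $R_1$ and $R_{k+1}$ are non-empty, they contain $\lambda_m$ and $\lambda_1$ respectively, and on $(0,a_1)$ every factor of the product lies strictly between 0 and 1.

*Corollary 1.* $0<f(\lambda_j)<1$ for every $\lambda_j\in R_1$, and in particular for $\lambda_m$.

*Corollary 2.* $f(\lambda_1)>1$ for odd $k$ and $f(\lambda_1)<1$ for even $k$.

*Corollary 3.* If $k=1$, then $f(\lambda)=\lambda/a_1$ with $\lambda_m<a_1<\lambda_1$. All the factors are positive, $S$ consists of the eigenvalues below $a_1$ and $E$ consists of those above it.

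## 4. Examples

Two small examples show why factors equal to 1 and negative factors need attention. Both satisfy all the conditions of Butler and Denham. Any positive $\lambda_j$ and real $z_j$ can be realized: give $X$ centred orthogonal columns $x_j$ with $|x_j|^2=\lambda_j$, and take $Y=\sum_j(z_j/\lambda_j)x_j$.

To identify $g$ it is enough to check that $g(0)=1$, that $\deg g\leqslant k$ and that equation (4) holds. Indeed, two such polynomials differ by $\lambda\,q(\lambda)$ with $\deg q<k$. Equation (4) then gives $\sum_j z_j^2\lambda_j\,q(\lambda_j)^2=0$, and assumption (2) forces $q=0$.

For example 1, take $k=1$, eigenvalues $(3,2,1)$ and $z_1=z_2=z_3=1$. The values of $g(\lambda)=1-\lambda/2$ at the eigenvalues sum to 0, so the shrinkage factors are $(3/2,\,1,\,1/2)$. Here $R_1=\{1\}$ and $R_2=\{3\}$, and the middle eigenvalue belongs to neither $S$ nor $E$. This is why the proof omits the roots of $g$ from its list.

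For example 2, take $k=2$, eigenvalues $(8,3,1)$ and $(z_1^2,z_2^2,z_3^2)=(1,84,20)$. With $g(\lambda)=(1-\lambda/2)(1-\lambda/4)$, the numbers $z_j^2\,g(\lambda_j)$ are $(3,\,-21/2,\,15/2)$. Equation (4) holds for $q=1$ and for $q=\lambda$, since

$$3-\frac{21}{2}+\frac{15}{2}=0,\qquad 24-\frac{63}{2}+\frac{15}{2}=0.$$

The shrinkage factors are therefore $(-2,\,9/8,\,5/8)$, and $R_1=\{1\}$, $R_2=\{3\}$ and $R_3=\{8\}$. If negative factors were excluded from $S$, then $S\cup E$ would have only two elements and could not be the union of three non-empty disjoint sets. The theorem is thus false under the printed definition of $S$.

## 5. Discussion

The simplification comes from where the signs are counted. A polynomial may change sign twice between neighbouring eigenvalues without this being visible in the shrinkage factors, so a count on the interval needs a second argument to exclude empty blocks. A count on the eigenvalues starts from blocks that are non-empty by construction. The normal equations show that there are at least $k+1$ of them, and the degree of $g$ allows no more. No separate treatment of non-real, repeated, exterior or unseparated roots is needed, and neither is any interlacing theorem or determinant. Beyond equation (4), the proof uses only the intermediate value theorem and the fact that a non-zero polynomial has no more roots than its degree.

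The theorem describes the side of 1 on which each factor lies, and says nothing further about its size. As example 2 shows, a coefficient associated with $S$ may be reversed in sign and enlarged. When PLS is compared with OLS in practice, the absolute values of the factors should therefore be examined as well.
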